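# Holonomy of Lossless Dynamic Meshes for One-Dimensional Port-Hamiltonian Systems: Controllability, Invariants, and Memoryless Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each element of a dynamic mesh is a moving-boundary port-Hamiltonian system, and moving the boundary between two elements leaves the exact field unchanged. We ask whether a structure-preserving discretization can share this property. We consider linear semi-discrete schemes on an interval that are affine in the node velocities, conserve energy and charge, have $d$ states in each of $N$ elements, and couple a node to $w$ elements on either side. If the coefficients are analytic on the set of all meshes and $N\geqslant210w^2d$, the mesh necessarily acts as a control input. Closed mesh motions of arbitrarily small amplitude, and of either arbitrarily low speed or arbitrarily short duration, can carry energy from one end of the interval to the other. On a subspace that approximates the charge profiles of bounded variation, they connect, to any accuracy, any two states on which $O(w^2d^2)$ linear and quadratic forms agree. For the central-flux discontinuous Galerkin scheme of any degree with $N\geqslant3$, we determine the resulting group exactly. Finally, we drop analyticity and bound the element lengths. For large $N$ divisible by $w$, the threshold length ratio for schemes without such memory lies between $wd/2-1$ and $8wd$.

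## 1 Introduction

Port-Hamiltonian (pH) models describe a distributed parameter system through its stored energy and the power crossing its boundary. Structure-preserving discretizations, such as [2], retain this balance so that it can be used for simulation and control. Meijer, Das, and Weiland [1] derive the dynamics and power balance of a linear pH system on a moving interval, and propose to treat every element of a dynamic mesh as such a system. They also point to dynamic meshes on fixed domains as a way of following moving sensors and actuators. Their scheme preserves the power balance on a mesh at rest, but in general not on a moving one.

Conservation on moving meshes has a substantial literature. Preservation of uniform fields is known as the geometric conservation law [3]. Discontinuous Galerkin (DG) schemes combine it with energy stability [4,5], and a moving-mesh finite element method for the pH transport equation is studied in [6]. Recent schemes transport quadratic polynomials exactly under arbitrary mesh motion [7,8]. A path-independent isometric transfer between meshes, based on globally orthonormalized bases, is used in [9].

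The continuous systems of [1] have a further property. The field extends beyond each moving interval, so the boundaries between elements are only bookkeeping. If they move and then return, the field is as if they had never moved. This leads to two questions. Can a local scheme that conserves energy and charge forget the motion of its mesh in the same way? If it cannot, how much can a closed mesh motion change the simulated field? Closed motions are a familiar numerical test of remapping algorithms [10], but we know of no answer to either question for a whole class of schemes.

We answer both for linear semi-discrete schemes in one dimension that are affine in the node velocities. Firstly, every such scheme with analytic coefficients and sufficiently many elements is controllable through its mesh on a large subspace, subject to a number of constraints that is bounded independently of the number of elements (Theorem 1). Secondly, for the central-flux DG scheme of degree $p$ on at least three elements, closed motions realize exactly the rotations that fix the polynomials of degree at most $p$ (Theorem 2). For this scheme, polynomials are therefore the only fields immune to mesh motion, which gives a converse to exactness properties of the kind in [7,8]. Thirdly, we determine up to a constant factor how strongly a mesh may be graded before memory becomes unavoidable, even for non-analytic schemes (Theorem 3).

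Several ideas come from other fields. Artacho and O'Regan [11] interpret a moving basis as a connection with curvature. Steering by holonomy underlies [12], and using recurrence to remove a drift goes back to [13]. A conflict between locality and discretization independence is known in discrete gravity [14]. Our algebraic lemma is in the spirit of results on the universality of beam splitters [15,16] and on irreducible groups containing elements of small support [17]. The new step is to show that charge conservation and locality alone force the holonomy to be large.

Section 2 fixes notation. Section 3 contains the controllability results, illustrated on a transmission line (TL). Section 4 treats schemes without memory, and Section 5 concludes. Longer proofs are collected in the Appendix.

## 2 Notation and preliminaries

The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. We write $u\wedge v=uv^\top-vu^\top$. For a subspace $S$, $\mathfrak{so}(S)$ is the span of the matrices $u\wedge v$ with $u,v\in S$.

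The set of all meshes of $[0,\ell]$ with $N$ elements is the open convex set
$$\mathcal M=\{s\in\mathbb R^{N-1}\mid 0=s_0<s_1<\dots<s_N=\ell\}.$$
Element $i$ is $[s_{i-1},s_i]$ and has length $h_i$. We abbreviate $\partial_j=\partial/\partial s_j$. A discrete state is $z=(z_1,\dots,z_N)\in\mathbb R^{dN}$ with $z_i\in\mathbb R^d$, and $\Pi_j$ is the orthogonal projector onto the states of the first $j$ elements. Indices outside their natural range are omitted.

### 2.1 Elements as moving-boundary pH systems

As in [1], consider
$$\partial_tx=(J_0+J_1\partial_\sigma)Qx,\qquad x(t,\sigma)\in\mathbb R^n,\tag{1}$$
with $J_0=-J_0^\top$, $J_1=J_1^\top$, and $Q=Q^\top$ positive definite. With $e=Qx$, the energy $H_i=\frac12\int_{s_{i-1}}^{s_i}x^\top Qx\,\mathrm d\sigma$ of a moving element satisfies [1, Sec. 3.3]
$$\dot H_i=\tfrac12\Big[\big(e^\top J_1e+\dot s_j\,e^\top x\big)(t,s_j)\Big]_{j=i-1}^{j=i}.\tag{2}$$
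The contributions of an interior node to its two elements cancel.

The rescaled state $\hat x_i(\hat\sigma)=\sqrt{h_i}\,x(s_{i-1}+h_i\hat\sigma)$, $\hat\sigma\in[0,1]$, of [1] removes the mesh from the Hamiltonian. Expanding $Q^{1/2}\hat x_i$ in an orthonormal basis gives coordinates $z_i$ with $H_i=\frac12|z_i|^2$. We use such energy coordinates throughout.

## 3 Dynamic meshes as control inputs

### 3.1 Local structure-preserving schemes

On an open convex set $\Omega\subset\mathcal M$, we consider schemes
$$\dot z=\Big(F(s)+\sum_{j=1}^{N-1}\dot s_jA_j(s)\Big)z+B(s)u,\qquad y=B(s)^\top z,\tag{3}$$
with continuous coefficients and Hamiltonian $H=\frac12|z|^2$.

**Assumption 1.** For some integer $w\geqslant1$, the following hold on $\Omega$.

1. *Losslessness.* The matrices $F$ and $A_j$ are skew-symmetric.
2. *Locality.* The nonzero rows and columns of $A_j$ belong to elements $j-w+1,\dots,j+w$, and $A_j$ depends only on $s_{j-w},\dots,s_{j+w}$.
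3. *Conservation of charge.* There is $c\in C^1(\Omega,\mathbb R^{dN})$ with $|c_i(s)|^2=h_i$ for all $i$ and $\partial_jc=A_jc$ for all $j$.

Item 1 gives the power balance $\dot H=y^\top u$. In item 3, $c(s)$ represents a uniform field of energy density $\frac12$, and $\partial_jc=A_jc$ is the geometric conservation law for that field. By skew-symmetry, this law is equivalent to the mesh terms in (3) leaving the *charge* $c(s)^\top z$ unchanged.

We assume nothing about accuracy, and $F$ need not be local. Upwind schemes and the scheme of [1] are outside this class because they are not lossless. Finite elements with a non-local inverse mass matrix are not covered either.

**Assumption 2.** $\Omega=\mathcal M$ and every $A_j$ is real-analytic.

### 3.2 Illustrative example: Ideal transmission line

Approximate $x$ by a polynomial of degree at most $p\geqslant 0$ on each element. Let $\{x\}_j$ be the mean of its two traces at $s_j$, and let $[x]_j$ be the right trace minus the left trace. The central-flux moving-mesh DG scheme (cf. [4,5]) requires
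$$\frac{\mathrm d}{\mathrm dt}\int_{s_{i-1}}^{s_i}\psi^\top x\,\mathrm d\sigma=\int_{s_{i-1}}^{s_i}\big(\psi^\top J_0-\psi'^\top J_1\big)Qx\,\mathrm d\sigma+\Big[\psi(s_j)^\top(J_1Q+\dot s_jI_n)\{x\}_j\Big]_{j=i-1}^{j=i}\tag{4}$$
for all time-independent polynomials $\psi(\sigma)$ of degree at most $p$. A lossless closure is imposed at the two fixed ends.

For the TL, $x=(q,\varphi)$ consists of the charge and flux densities, and
$$Q=\operatorname{diag}(C^{-1},L^{-1}),\qquad J_0=0,\qquad J_1=-\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Short-circuited ends are obtained by setting $\{x\}=(0,\varphi)$ there.

By the Leibniz rule, the mesh velocities contribute
$$\sum_j\dot s_j\{\psi\}_j^\top[x]_j\tag{5}$$
to $\int_0^\ell\psi^\top\partial_tx\,\mathrm d\sigma$ for every piecewise polynomial $\psi$. For $\psi=Qx$, this cancels the term $-\frac12\sum_j\dot s_j[x^\top Qx]_j$ in $\dot H$. The $J_1$-terms cancel at each interior node as well, so the scheme is lossless. Moreover, (5) vanishes for uniform fields.

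In orthonormal Legendre coordinates, $A_j$ involves only elements $j$ and $j+1$ and is analytic in their lengths. Assumptions 1 and 2 thus hold with $w=1$ and $d=n(p+1)$. For the TL and the uniform field $(\sqrt C,0)$, the quantity $c^\top z$ is the total electric charge divided by $\sqrt C$.

### 3.3 Closed mesh motions

Set $u=0$. A *motion* is a $C^1$ path $s\colon[0,\tau]\to\Omega$ that starts and ends at rest. It determines a transition matrix $\Phi$ of (3). Its *transport* is the transition matrix obtained when $F$ is omitted. The transport is orthogonal, does not depend on the parametrization, and maps $c(s(0))$ to $c(s(\tau))$.

A *staircase* motion consists of finitely many moves of one node at a time. Along it, every element satisfies the condition $\dot s_{i-1}\dot s_i\geqslant0$ imposed in [1].

**Definition 1.** An orthogonal matrix $g$ is *realizable* at $\bar s\in\Omega$ if, for every $\varepsilon>0$, there are two closed staircase motions based at $\bar s$, each satisfying
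$$\max_{j,t}|s_j(t)-\bar s_j|<\varepsilon,\qquad\big\|\Phi-e^{\tau F(\bar s)}g\big\|<\varepsilon,$$
of which one has duration $\tau<\varepsilon$ and the other has speeds $|\dot s_j|<\varepsilon$.

After either motion, the simulation started from $z$ agrees, to within $\varepsilon|z|$, with the static-mesh simulation started from $gz$. If the mesh left no trace, only $g=I$ would be realizable.

For the rest of Section 3, let Assumptions 1 and 2 hold. Fix $\bar s\in\mathcal M$, write $\bar c=c(\bar s)$, and let $h$ be the largest element length of $\bar s$.

We divide the nodes into $P=\lceil(N-1)/(2w)\rceil$ blocks $\mathcal N_\nu$, with associated sets of elements $\mathcal I_\nu$:
$$\mathcal N_\nu=\{j\mid 2w(\nu-1)<j\leqslant2w\nu\},\qquad\mathcal I_\nu=\{i\mid 2w\nu-3w<i\leqslant2w\nu+w\}.$$
Nodes in $\mathcal N_\nu$ act only on $\mathcal I_\nu$, and $\mathcal I_\nu\cap\mathcal I_{\nu'}=\emptyset$ if $|\nu-\nu'|\geqslant2$. Let $E[\nu,\nu']$ be the space of states supported in $\mathcal I_\nu\cup\dots\cup\mathcal I_{\nu'}$, and put $E_{\rm L}=E[1,1]$ and $E_{\rm R}=E[P-2,P]$.

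Let $U\subset\mathcal M$ be an open cube centered at $\bar s$. The *standard path* from $\bar s$ to $s\in U$ moves the nodes to their final positions one at a time. It treats the odd blocks first and then the even blocks, each in increasing order. Let $T(s)$ be its transport, and define the skew-symmetric matrices
$$\tilde A_j=T^\top(A_jT-\partial_jT).\tag{6}$$
Let $\mathfrak g$ be the Lie algebra generated by all $\tilde A_j(s)$ with $s\in U$. Shrinking $U$ can only decrease $\mathfrak g$, so we fix $U$ small enough that further shrinking has no effect. This is the local holonomy algebra [18], written in a frame adapted to locality.

**Lemma 1.** *For $s\in U$ and $j\in\mathcal N_\nu$, the image of $\tilde A_j(s)$ lies in $E[\nu-2,\nu+2]$. Moreover, $T(s)^\top$ maps the states of element $1$ into $E_{\rm L}$ and those of element $N$ into $E_{\rm R}$.*

*Proof.* Given in Appendix A.

**Lemma 2.** *Every element of the group $G$ generated by $\exp\mathfrak g$ is realizable at $\bar s$.*

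*Proof.* Given in Appendix B.

Charge conservation enters through the next lemma. It shows that an invariant subspace which misses one end of the mesh carries almost no charge on any subinterval.

**Lemma 3.** *Let $\pi$ be the orthogonal projector onto a $\mathfrak g$-invariant subspace that is orthogonal to $E_{\rm L}$ or to $E_{\rm R}$. Then $\pi\bar c=0$, and $|\pi\Pi_j\bar c|^2\leqslant(w-1)h$ for $1\leqslant j<N$.*

*Proof.* Given in Appendix C.

### 3.4 Controllability through the mesh

For $f\in\mathbb R^N$, let $z_f=(f_1\bar c_1,\dots,f_N\bar c_N)$ be the state with piecewise constant charge profile $f$. Its total variation is $\operatorname{TV}(f)=\sum_j|f_{j+1}-f_j|$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $N\geqslant210w^2d$, and let $\bar s\in\mathcal M$. There is an orthogonal sum*
$$\mathcal R=Z\oplus W_1\oplus\dots\oplus W_k\subset\mathbb R^{dN},\qquad\dim Z\leqslant3wd,\qquad1\leqslant k\leqslant\tfrac{13}2wd,$$
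*with the following properties.*

1. *For every $f\in\mathbb R^N$,*
$$\operatorname{dist}(z_f,\mathcal R)\leqslant\sqrt{2(w-1)h}\,\operatorname{TV}(f).$$
2. *Each $W_\alpha$ has dimension at least $N/(11w)$. It contains a nonzero state supported in the first $18w$ elements and one supported in the last $18w$ elements. Any two states in $W_\alpha$ of equal energy are related by a realizable matrix.*
3. *There are at most $85w^2d^2$ quadratic forms on $W=W_1\oplus\dots\oplus W_k$ with the following property. If $z,z'\in\mathcal R$ have the same component in $Z$, and these forms agree on their components in $W$, then $z'=gz$ for a realizable $g$.*

*Proof.* Given in Appendix D.

By item 2, an arbitrarily small oscillation of the mesh can carry almost all the energy of a suitable state from one end of the domain to the other. Items 1 and 3 show that the effect also reaches well-resolved fields. In particular, refinement does not remove it.

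**Corollary 1.** *In Theorem 1, let $\bar s$ be uniform. There are a polynomial $f$ of degree at most $3wd$ with $\|f\|_{L_2}=1$ and a realizable $g$ such that, with $f_i=f(\bar s_i)$,*
$$|z_f|=1+O(N^{-1}),\qquad|gz_f+z_f|=O(N^{-1/2}).$$
*The constants depend only on $w$, $d$, and $\ell$.*

*Proof.* Since $\dim Z\leqslant3wd$, we can choose $f$ with $z_f\perp Z$. Equivalence of norms on polynomials bounds $f$ and $f'$, which gives the first estimate and a bound on $\operatorname{TV}(f)$. By item 3, some realizable $g$ reverses the sign of the component of $z_f$ in $W$. Hence $|gz_f+z_f|\leqslant2\operatorname{dist}(z_f,\mathcal R)$, and item 1 applies. ∎

Definition 1 does not bound the total distance traveled by the nodes, and it does not ask for low speed and short duration together. These results are therefore compatible with convergence theorems for regular mesh velocities on a fixed time interval.

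### 3.5 Illustrative example continued: Ideal TL

For the scheme (4), the realizable matrices can be found exactly. Let $V$ be the space of scalar piecewise polynomials of degree at most $p$ on $\bar s$, with the $L_2$ inner product. The state space is then $V\otimes\mathbb R^n$.

**Theorem 2.** *Let $p\geqslant0$, $N\geqslant3$, and $\bar s\in\mathcal M$. The matrices realizable at $\bar s$ for (4) are exactly the matrices $g\otimes I_n$, where $g\in SO(V)$ fixes every global polynomial of degree at most $p$. They form a group isomorphic to $SO\big((N-1)(p+1)\big)$.*

*Proof.* Given in Appendix E.

In dimension at least three, two pairs of vectors differ by a rotation if and only if their Gram matrices agree. Hence, for $N\geqslant4$, two discrete TL fields are related by a realizable matrix if and only if they share the values of
$$\int\sigma^rq\,\mathrm d\sigma,\quad\int\sigma^r\varphi\,\mathrm d\sigma\quad(0\leqslant r\leqslant p),\qquad\int q^2\,\mathrm d\sigma,\quad\int\varphi^2\,\mathrm d\sigma,\quad\int q\varphi\,\mathrm d\sigma.$$
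For $p=0$ on a uniform mesh, the element values of any field can thus be rearranged in any order, to any accuracy. The power balance holds exactly throughout, so monitoring it does not reveal the error.

## 4 Application to the design of memoryless schemes

We now drop Assumption 2.

**Definition 2.** A scheme is *memoryless* on $\Omega$ if every closed motion in $\Omega$ has transport $I$.

Suppose that $\Phi=e^{\tau F(s(0))}$ for every closed motion, so that the mesh leaves no trace. Traversing a given motion faster and faster then shows that the scheme is memoryless.

Normalize the mean element length by taking $\ell=N$. For $0<h_-<1<h_+$, let
$$\Omega(h_-,h_+)=\{s\in\mathcal M\mid h_-<h_i<h_+\text{ for all }i\}.$$

**Theorem 3.** *Fix integers $w,d\geqslant1$ and $0<h_-<1<h_+$.*

1. *If $h_+/h_-\leqslant wd/2-1$ and $w$ divides $N$, there is a memoryless scheme on $\Omega(h_-,h_+)$ that satisfies Assumption 1, has $C^\infty$ coefficients, and has $c_i=(\sqrt{h_i},0,\dots,0)$.*
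2. *If $h_+/h_->8wd$ and $N$ is sufficiently large in terms of $w,d,h_-,h_+$, then no scheme satisfying Assumption 1 is memoryless on $\Omega(h_-,h_+)$.*

*Proof.* Given in Appendix F.

To avoid memory, the number of states coupled to a node must therefore be proportional to the grading ratio $h_+/h_-$. The construction in item 1 stores a fixed background grid and passes its cells from element to element as the nodes move.

Item 1 also shows that analyticity cannot be weakened to smoothness in Theorem 1. Take $w=1$, $d=5$, and $h_+/h_-=3/2$. Blend its matrices $A_j$ with those of the scalar scheme (4) of degree $4$, using a smooth cutoff in $(h_j,h_{j+1})$ that is supported in $(h_-,h_+)^2$ and equals one near $(1,1)$. Both schemes have the same $c$, so the blend satisfies Assumption 1 on all of $\mathcal M$. It is memoryless near the uniform mesh, where only the identity is then realizable.

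## 5 Conclusions

In a local one-dimensional scheme, conserving energy and charge does not make a dynamic mesh invisible to the simulated field. For analytic schemes of the form (3) with sufficiently many elements, these requirements turn the mesh into a control input that acts across the whole domain. For central-flux DG schemes, we identified this action exactly. Memoryless schemes exist on meshes of bounded grading, at a cost proportional to the grading ratio. Bounds on the node travel needed for a given change of state, and extensions to dissipative or multidimensional schemes, are not addressed here.

# Appendix

## A Proof of Lemma 1

Let $\Gamma_\nu$ be the transport along the part of the standard path in which $\mathcal N_\nu$ moves. By locality, $\Gamma_\nu$ is the identity outside $\mathcal I_\nu$ and depends only on the nodes in $\mathcal N_{\nu-1}\cup\mathcal N_\nu\cup\mathcal N_{\nu+1}$.

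We have $T=T_{\rm e}T_{\rm o}$, where $T_{\rm e}$ and $T_{\rm o}$ are the products of the even and the odd $\Gamma_\nu$. Within each product, the factors act on disjoint sets of elements. Hence $T_{\rm e}^\top$ and $T_{\rm o}^\top$ both map $E[\nu,\nu']$ into $E[\nu-1,\nu'+1]$. Expanding (6) gives
$$\tilde A_j=T_{\rm o}^\top\big(T_{\rm e}^\top A_jT_{\rm e}-T_{\rm e}^\top\partial_jT_{\rm e}\big)T_{\rm o}-T_{\rm o}^\top\partial_jT_{\rm o}.$$
For $j\in\mathcal N_\nu$, the image of $A_j$ lies in $E[\nu,\nu]$. Each of $T_{\rm e}^\top\partial_jT_{\rm e}$ and $T_{\rm o}^\top\partial_jT_{\rm o}$ is a sum of terms $\Gamma_{\nu'}^\top\partial_j\Gamma_{\nu'}$ with $|\nu'-\nu|\leqslant1$, so its image lies in $E[\nu-1,\nu+1]$. This proves the first claim.

Element $1$ belongs to $\mathcal I_1$ only, so $T^\top$ acts on its states as $\Gamma_1^\top$. Element $N$ belongs to $\mathcal I_P$, and $T^\top E[P,P]\subset E[P-2,P]$. ∎

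## B Proof of Lemma 2

Fix $\varepsilon>0$ and a cube $U'\subset U$ centered at $\bar s$ with half-width at most $\varepsilon$. Call a closed staircase motion in $U'$ based at $\bar s$ a *loop*. The closure $K$ of the set of transports of loops is a compact group, and hence a Lie group.

For $s\in U'$, follow the standard path to $s$, move node $j$ by $\delta$, and return to $\bar s$ along a reversed standard path. The transport of this loop is a curve in $K$ that equals $I$ at $\delta=0$. By (6), its derivative there is $\tilde A_j(s)$. The Lie algebra of $K$ therefore contains $\mathfrak g$, and $G\subset K$.

Let $\gamma\colon[0,1]\to U'$ be a loop. The motion $s(t)=\gamma(t/\tau)$ has transition matrix $\Phi_\gamma(\tau)=X(1)$, where
$$X'=\Big(\tau F(\gamma)+\sum_j\gamma_j'A_j(\gamma)\Big)X,\qquad X(0)=I.\tag{7}$$
By the Peano–Baker series, $\Phi_\gamma$ is an entire function of $\tau$, and $\Phi_\gamma(0)$ is the transport of $\gamma$. Choosing $\Phi_\gamma(0)$ close to $g\in G$ and then $\tau$ small gives the motion of short duration.

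For the slow motion, let $\mathcal S$ be the closure of the set of pairs $(\Phi,e^{\tau F(\bar s)})$ arising from loops with speeds below $\varepsilon$. By concatenation, $\mathcal S$ is a closed subsemigroup of $O(dN)\times O(dN)$. It is therefore a compact group. By Chevalley's theorem [19], a compact group of real matrices is the common zero set of a family of polynomials.

For every loop $\gamma$, the pair $(\Phi_\gamma(\tau),e^{\tau F(\bar s)})$ lies in $\mathcal S$ for all large $\tau$. Each defining polynomial, evaluated on this pair, is thus an entire function of $\tau$ that vanishes on a half-line, and hence at $\tau=0$. It follows that $(\Phi_\gamma(0),I)\in\mathcal S$, so $K\times\{I\}\subset\mathcal S$. Approximating $(g,I)$ by the pair of a slow loop completes the proof. ∎

## C Proof of Lemma 3

Suppose that the subspace is orthogonal to $E_{\rm L}$. Let $\Psi(s)$ be the transport along the straight segment from $\bar s$ to $s\in\mathcal M$. By Assumption 2 and analytic dependence on parameters, $\Psi$ is analytic on $\mathcal M$. It satisfies $\Psi(s)\bar c=c(s)$.

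For $s\in U$, the matrix $T(s)^\top\Psi(s)$ is a transition matrix of $\dot\xi=\sum_j\dot s_j\tilde A_j\xi$. It commutes with $\pi$, since each $\tilde A_j$ does. Lemma 1 gives $\Pi_1T(s)\pi=0$, and therefore $\Pi_1\Psi(s)\pi=0$ on $U$. By the identity theorem,
$$\pi\Psi(s)^\top\Pi_1=0\qquad\text{for all }s\in\mathcal M.\tag{8}$$
Hence
$$|\pi\bar c|^2=|\pi\Psi(s)^\top(I-\Pi_1)c(s)|^2\leqslant\ell-s_1,$$
and letting $s_1\to\ell$ gives $\pi\bar c=0$.

Next, let $s$ differ from $\bar s$ only in the nodes $1,\dots,j-w$. Their matrices $A_l$ commute with $\Pi_j$, so $\Psi(s)$ does too. By (8),
$$|\pi\Pi_j\bar c|^2=|\pi\Psi(s)^\top(\Pi_j-\Pi_1)c(s)|^2\leqslant\bar s_j-s_1.$$
If $j\leqslant w$, take $s=\bar s$. Otherwise, let the movable nodes tend to $\bar s_{j-w+1}$. In both cases we obtain the bound $(w-1)h$.

If the subspace is orthogonal to $E_{\rm R}$, the mirrored argument gives $\pi\bar c=0$ and the same bound for $\pi(I-\Pi_j)\bar c=-\pi\Pi_j\bar c$. ∎

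## D Proof of Theorem 1

### D.1 An algebraic lemma

Call a family of nonzero skew-symmetric matrices *disjoint* if the product of any two different members is zero. Such a family commutes and is linearly independent. We use the standard theory of roots and weights of compact Lie algebras [20].

**Lemma 4.** *Let $\mathfrak h\subset\mathfrak{so}(Y)$ act irreducibly on a real Euclidean space $Y$ and be generated by a set $\mathcal G$. Suppose that $X_1,\dots,X_m\in\mathfrak h$ are disjoint, that $m\geqslant10$, and that every $X\in\mathcal G$ satisfies $XX_i=0$ for all but at most two $i$. Then $[\mathfrak h,\mathfrak h]$ is simple of rank at least $9$. For some $\kappa\geqslant m$, it acts on $Y$ as $\mathfrak{so}(\kappa)$ on $\mathbb R^\kappa$, as $\mathfrak{su}(\kappa)$ on $\mathbb C^\kappa$, or as $\mathfrak{sp}(\kappa)$ on $\mathbb H^\kappa$.*

*Proof.* Write $\mathfrak h=\mathfrak z\oplus\mathfrak s$, with center $\mathfrak z$ and $\mathfrak s=[\mathfrak h,\mathfrak h]$. The complexification of $Y$ is either $Y'$ or $Y'\oplus\overline{Y'}$ for a faithful irreducible complex module $Y'$. By Schur's lemma, $\dim\mathfrak z\leqslant1$.

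Any disjoint family $D_1,\dots,D_{m'}$ in $\mathfrak h$ lies in a maximal abelian subalgebra $\mathfrak t$. Regard weights and roots as real functionals on $\mathfrak t$, and set
$$\chi(\mu)=(\mu(D_1),\dots,\mu(D_{m'}))\in\mathbb R^{m'}.$$
The map $\chi$ is onto, and the roots span a subspace of codimension at most one in $\mathfrak t^*$. Hence
$$\dim\chi(\text{span of the roots})\geqslant m'-1.\tag{9}$$
By disjointness, $\chi(\mu)\chi(\mu)^\top$ is diagonal for every weight $\mu$ of $Y'$.

Call two orthogonal roots $\alpha,\beta$ *linked* if some weight $\mu$ is orthogonal to neither. Weyl reflections then produce the four weights $\mu$, $\mu-a\alpha$, $\mu-b\beta$, and $\mu-a\alpha-b\beta$, with $ab\neq0$. The alternating sum of the corresponding diagonal matrices shows that
$$\chi(\alpha)\chi(\beta)^\top+\chi(\beta)\chi(\alpha)^\top$$
is diagonal. If $\chi(\alpha)_i\neq0$, this forces $\chi(\beta)_l=-\chi(\alpha)_l\chi(\beta)_i/\chi(\alpha)_i$ for all $l\neq i$. Consequently,
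$$\text{if }\chi(\alpha)\neq0,\text{ then }\chi\text{ maps all roots linked to }\alpha\text{ into one line.}\tag{10}$$

*Step 1: $\mathfrak s$ is simple.* The module $Y'$ is a tensor product of faithful modules of the simple ideals. Any two roots from different ideals are therefore linked. If $\chi$ were nonzero on roots of two different ideals, applying (10) to both roots would bound the left side of (9) by $2$. Thus every disjoint family with $m'\geqslant4$ lies in the sum of $\mathfrak z$ and a single simple ideal.

Let $\mathfrak s_1$ be this ideal for $X_1,\dots,X_m$. Each nonzero $X\in\mathcal G$ forms a disjoint family with $m-2$ of the $X_i$. Those $X_i$ cannot all lie in $\mathfrak z$, so the new family has the same ideal. Hence $\mathcal G\subset\mathfrak z\oplus\mathfrak s_1$ and $\mathfrak s=\mathfrak s_1$. By (9), its rank is at least $m-1\geqslant9$, so it is of type $A$, $B$, $C$, or $D$.

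*Step 2: $Y'$ is the natural module.* We use the family $X_1,\dots,X_m$ and the usual coordinates $\epsilon_i$ for the weights of $\mathfrak s$, with $\sum_i\epsilon_i=0$ in type $A$. Suppose that some weight $\mu$ of $\mathfrak s$ on $Y'$ is not a multiple of any $\epsilon_i$.

In type $A$, sort its coordinates as $\mu_1\geqslant\dots\geqslant\mu_\kappa$. No $\kappa-1$ of them are equal, so $\mu_1\neq\mu_{\kappa-1}$ and $\mu_2\neq\mu_\kappa$. Permuting coordinates shows that $\epsilon_i-\epsilon_j$ and $\epsilon_{i'}-\epsilon_{j'}$ are linked whenever the four indices are distinct.

In the other types, $\mu$ has two nonzero coordinates. Permutations and even sign changes, using a fifth coordinate if necessary, show that $\pm\epsilon_i\pm\epsilon_j$ and $\pm\epsilon_{i'}\pm\epsilon_{j'}$ are linked whenever the four indices are distinct.

In every type, these two-index roots have the same span as all roots, so one of them has $\chi(\alpha)\neq0$. The roots linked to it span a subspace of codimension at most two in that span. Now (9) and (10) give $m-1\leqslant3$, a contradiction.

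Every weight is therefore a multiple of some $\epsilon_i$. After replacing $Y'$ by its conjugate if necessary, the highest weight is $r\epsilon_1$ for an integer $r\geqslant1$. Then $(r-1)\epsilon_1+\epsilon_2$ is also a weight, which forces $r=1$.

*Step 3: the real module.* In types $B$, $C$, and $D$, the weights on $\mathfrak t$ include all $\zeta\pm\epsilon_i$, where $\zeta$ is the central character, extended by zero on $\mathfrak s$. Suppose that $\zeta(X)\neq0$ for some $X\in\mathcal G$. Choose $\mathfrak t$ to contain a disjoint family formed by $X$ and $m-2$ of the $X_l$. For each $i$, one of $\zeta\pm\epsilon_i$ is nonzero on $X$ and thus vanishes on the other members. These independent equations confine the other members to a line in $\mathfrak t$, which is impossible. Hence $\mathfrak z=0$ in these types.

In types $B$ and $D$, the natural module has a real form, so $Y=\mathbb R^\kappa$. In types $A$ and $C$ it has none, so $Y$ is $Y'$ regarded as a real module. Finally, $\dim\mathfrak t\geqslant m$ gives $\kappa\geqslant m$ in each case. ∎

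### D.2 Construction of $\mathcal R$ and item 1

Decompose $\mathbb R^{dN}$ orthogonally into the common kernel $V_0$ of $\mathfrak g$ and nontrivial irreducible invariant subspaces. Let $W_1,\dots,W_k$ be the irreducible summands that are orthogonal to neither $E_{\rm L}$ nor $E_{\rm R}$. Let $Z$ be the orthogonal projection of $E_{\rm L}$ onto $V_0$, so that $\dim Z\leqslant\dim E_{\rm L}=3wd$.

Then $\mathcal R^\perp=Y_1\oplus Y_2$. Here $Y_1$ consists of $V_0\cap E_{\rm L}^\perp$ and the summands orthogonal to $E_{\rm L}$, and $Y_2$ consists of the remaining summands outside $\mathcal R$. Both are invariant, with $Y_1\perp E_{\rm L}$ and $Y_2\perp E_{\rm R}$. Lemma 3 gives
$$\bar c\in\mathcal R,\qquad\operatorname{dist}(\Pi_j\bar c,\mathcal R)^2\leqslant2(w-1)h.$$
Item 1 follows from the identity
$$z_f=f_N\bar c+\sum_{j=1}^{N-1}(f_j-f_{j+1})\Pi_j\bar c.$$

If $k=0$, then $\mathfrak gE_{\rm L}\subset Y_2$. The space $E_{\rm L}+Y_2$ is then invariant and orthogonal to $E_{\rm R}$, while its orthogonal complement is invariant and orthogonal to $E_{\rm L}$. Applying Lemma 3 to both gives $\bar c=0$, which contradicts $|\bar c|^2=\ell$. Hence $k\geqslant1$.

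### D.3 Item 2

Fix $Y=W_\alpha$. Let $Y^\nu$ be the span of the spaces $\tilde A_j(s)Y$ with $j\in\mathcal N_\nu$ and $s\in U$, and call $\nu$ *active* if $Y^\nu\neq0$. By irreducibility and Lemma 1,
$$Y=\sum_\nu Y^\nu,\qquad Y^\nu\subset E[\nu-2,\nu+2].$$
By Lemma 1 and skew-symmetry, generators whose blocks differ by at least $6$ have product zero.

Since $Y$ is orthogonal to neither $E_{\rm L}$ nor $E_{\rm R}$, the first active block is at most $4$ and the last is at least $P-5$. These two blocks provide nonzero states of $Y$ supported in the first $13w$ and the last $18w$ elements. A nonzero skew-symmetric matrix has rank at least two, so each $W_\alpha$ has at least two dimensions within the first $13w$ elements. The $W_\alpha$ are mutually orthogonal, and thus $2k\leqslant13wd$.

Consecutive active blocks differ by at most $5$. Otherwise, the sum of the $Y^\nu$ on one side of the gap would be a proper nonzero invariant subspace of $Y$.

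Let $\nu_1$ be the first active block. Let $\nu_{i+1}$ be the first active block with $\nu_{i+1}\geqslant\nu_i+6$, for as long as one exists. Then $\nu_{i+1}\leqslant\nu_i+10$, and the last term satisfies $\nu_m\geqslant P-10$. Since $N\geqslant210w^2d$,
$$m\geqslant\frac{P-4}{10}\geqslant\frac{N-9w}{20w}\geqslant\max\Big\{10wd,\frac N{22w}\Big\}.\tag{11}$$

From each block $\nu_i$, choose a generator whose restriction $X_i$ to $Y$ is nonzero. The $X_i$ are disjoint, so $\dim Y\geqslant2m\geqslant N/(11w)$. Any block lies within distance $5$ of at most two of the $\nu_i$. Lemma 4 therefore applies to the restriction of $\mathfrak g$ to $Y$. The groups $SO(\kappa)$, $SU(\kappa)$, and $Sp(\kappa)$ are transitive on the spheres of their natural modules, so Lemma 2 yields item 2.

### D.4 Item 3

By Lemma 4, exactly one simple ideal of the compact Lie algebra $\mathfrak g$ acts nontrivially on each $W_\alpha$. Group the $W_\alpha$ according to this ideal. The spaces in one group are isomorphic as real modules of the ideal. Indeed, in rank at least $9$ the natural module is unique up to duality, and dual modules have isomorphic underlying real modules. By irreducibility, the isomorphisms can be scaled to isometries.

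The sum of a group of $k'$ spaces can thus be identified with the matrices $M\in\mathbb D^{\kappa\times k'}$, where $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$. The corresponding subgroup of $G$ acts on it by left multiplication with $SO(\kappa)$, $SU(\kappa)$, or $Sp(\kappa)$. This subgroup acts trivially on $Z$ and on the other groups.

As quadratic forms, take the independent real components of $M^*M$ for every group. There are at most $2k^2\leqslant85w^2d^2$ of them.

If $M^*M=M'^*M'$, then $Mv\mapsto M'v$ is an isometry between the column spaces, and it extends to an isometry of $\mathbb D^\kappa$. By (11), $k'\leqslant k<10wd\leqslant\kappa$, so the column spaces are proper. For $\mathbb D=\mathbb R$ or $\mathbb C$, the extension can therefore be chosen with determinant one. Doing this for every group gives $g\in G$ with $gz=z'$, and $g$ is realizable by Lemma 2. ∎

## E Proof of Theorem 2

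The mesh term (5) acts identically on all components of $Q^{1/2}x$, so it suffices to compute transports for $n=1$.

Regard a state as an $N$-tuple of polynomials in $\sigma$, and let $\partial_j$ act on their coefficients. Using the $L_2$ inner product on the mesh $s$, define states $m_j(s)$ and $\lambda_j^r(s)$ by
$$\langle m_j,\psi\rangle=\{\psi\}_j,\qquad\langle\lambda_j^r,\psi\rangle=[\psi^{(r)}]_j.$$
The jumps of the derivatives of orders $0,\dots,p$ can be prescribed freely. Hence the $\lambda_j^r$ with $0\leqslant r\leqslant p$ form a basis of the orthogonal complement of the global polynomials.

By (5), the operator $\nabla_j$ that reads $\partial_j-A_j$ in energy coordinates takes the form
$$\nabla_jx=\partial_jx-[x]_jm_j.$$
Losslessness gives $\partial_j\langle x,\psi\rangle=\langle\nabla_jx,\psi\rangle+\langle x,\nabla_j\psi\rangle$. For a tuple $\psi$ independent of $s$, we have $\nabla_l\psi=-[\psi]_lm_l$. Differentiating the definitions of $m_j$ and $\lambda_j^r$ therefore yields
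$$\nabla_lm_j=\langle m_j,m_l\rangle\lambda_l^0\quad(l\neq j),\qquad\nabla_l\lambda_j^r=\delta_{jl}\lambda_j^{r+1}+\langle\lambda_j^r,m_l\rangle\lambda_l^0.\tag{12}$$
For $l\neq j$, it follows that $\nabla_j\nabla_l\psi=-\langle m_j,m_l\rangle[\psi]_l\lambda_j^0$. The curvature is thus
$$[\nabla_j,\nabla_l]=-\langle m_j,m_l\rangle\,\lambda_j^0\wedge\lambda_l^0.\tag{13}$$
For adjacent nodes, the endpoint values of the Legendre polynomials give
$$\langle m_j,m_{j+1}\rangle=\frac1{4h_{j+1}}\sum_{r=0}^p(-1)^r(2r+1)=\frac{(-1)^p(p+1)}{4h_{j+1}}\neq0.\tag{14}$$

For $s\in U$, put $\mathfrak g(s)=T(s)\mathfrak gT(s)^\top$. In energy coordinates, $T^\top\nabla_jT=\partial_j-\tilde A_j$. Hence $\mathfrak g(s)$ contains the curvature, and $\nabla_j$ maps smooth sections of $\mathfrak g(s)$ to sections of $\mathfrak g(s)$.

We use the following observation. If a Lie algebra contains $\mathfrak{so}(S)$ and $u\wedge v$ with $0\neq u\in S$, then it contains $\mathfrak{so}(S+\mathbb Rv)$. To see this, subtract the component of $v$ in $S$. Then $[X,u\wedge v]=(Xu)\wedge v$ for $X\in\mathfrak{so}(S)$, and $Xu$ ranges over $S\cap u^\perp$.

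Let $S_r(s)$ be the span of all $\lambda_j^{r'}$ with $r'\leqslant r$. By (13), (14), and the observation, $\mathfrak{so}(S_0(s))\subset\mathfrak g(s)$ on $U$. Suppose that $\mathfrak{so}(S_r(s))\subset\mathfrak g(s)$ on $U$. For each $j$, choose $l\neq j$, which is possible since $N\geqslant3$. By (12),
$$\nabla_j(\lambda_j^r\wedge\lambda_l^0)\equiv\lambda_j^{r+1}\wedge\lambda_l^0\pmod{\mathfrak{so}(S_r)}.$$
The observation now gives $\mathfrak{so}(S_{r+1}(s))\subset\mathfrak g(s)$. By induction, $\mathfrak{so}(S_p(\bar s))\subset\mathfrak g$, and Lemma 2 shows that all the stated matrices are realizable.

Conversely, global polynomials have no jumps, so every transport fixes them. Transports have determinant one. Those of closed motions therefore lie in the stated group, which is closed. By Duhamel's formula applied to (7), the transition matrix of a motion differs from its transport by at most $\tau\max_t\|F(s(t))\|$. The short motions in Definition 1 then show that every realizable matrix is a limit of transports of closed motions. ∎

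## F Proof of Theorem 3

### F.1 Item 1

First let $w=1$, so that $d\geqslant2h_+/h_-+2$. Choose a smooth function $\theta\colon\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,-1]$ and $\pi/2$ on $[1,\infty)$, such that the integer translates of $\beta=(\sin^2\theta)'$ sum to one.

To obtain such a function, take a smooth $\beta$ that is positive exactly on $(-1,1)$, satisfies $\beta(\xi)+\beta(\xi-1)=1$ on $[0,1]$, and equals $(1-|\xi|)^{-2}e^{-1/(1-|\xi|)}$ for $|\xi|$ slightly below $1$. The square roots of $\int_{-1}^\xi\beta$ and $\int_\xi^1\beta$ are then smooth, and they define $\sin\theta$ and $\cos\theta$.

Put $\eta=h_-/2$ and $\theta_m(\sigma)=\theta(\sigma/\eta-m)$ for $m\in\mathbb Z$. The function $\theta_m$ varies only on $((m-1)\eta,(m+1)\eta)$, and this interval contains at most one node. Call $m$ *present* in an element if the interval meets that element. Since $d\eta\geqslant h_++2\eta$, different integers present in the same element are incongruent modulo $d$.

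Let $e_{i,m}$ be the coordinate vector of element $i$ with index $m$ modulo $d$. Define
$$c^\circ=\sqrt\eta\sum_{i,m}\cos\theta_m(s_{i-1})\sin\theta_m(s_i)\,e_{i,m},\qquad A_j^\circ=\sum_m\theta_m'(s_j)\,e_{j,m}\wedge e_{j+1,m}.$$
Only the integers present in element $i$ contribute to $c_i^\circ$. For each $m$, either $\theta_m(s_{i-1})=0$ or $\theta_m(s_i)=\pi/2$. Hence
$$|c_i^\circ|^2=\eta\sum_m\big(\sin^2\theta_m(s_i)-\sin^2\theta_m(s_{i-1})\big)=h_i.$$
If $\theta_m'(s_j)\neq0$, the coefficients of $e_{j,m}$ and $e_{j+1,m}$ in $c^\circ$ are $\sqrt\eta\sin\theta_m(s_j)$ and $\sqrt\eta\cos\theta_m(s_j)$. It follows that $\partial_jc^\circ=A_j^\circ c^\circ$.

The two end nodes of an element act on different present integers, and hence on different coordinates. Thus $A_j^\circ A_l^\circ=0$ and $\partial_lA_j^\circ=0$ for $j\neq l$. The curvature vanishes, and by Frobenius' theorem the transport is path-independent on the convex set $\Omega(h_-,h_+)$.

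For general $w$, merge each run of $w$ consecutive elements into a macro-element. It has $wd$ states and length in $(wh_-,wh_+)$. Apply the above construction to the macro-elements, and set $A_j^\circ=0$ for the nodes inside them.

On each macro-element, $c^\circ$ and the prescribed vector $c$ have equal norms and nonnegative entries. With $v=c^\circ+c$ restricted to that macro-element, the orthogonal matrix $2vv^\top/|v|^2-I$ maps the first to the second. It depends smoothly on the nodes of that macro-element only. Let $O(s)$ be the block-diagonal matrix of these blocks, and put
$$A_j=(\partial_jO)O^\top+OA_j^\circ O^\top.$$
These matrices are skew-symmetric, have the required locality, and satisfy $\partial_jc=A_jc$. The transports of closed motions are conjugate to those of $A^\circ$, so they equal $I$. Any smooth $B$ and smooth skew-symmetric $F$ complete the scheme. ∎

### F.2 Item 2

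Suppose that a memoryless scheme exists. The transport $\Psi(s)$ from the uniform mesh $\bar s$ to $s$ is then independent of the path. Write $\bar c=c(\bar s)$, and define
$$Y_j(s)=\Psi(s)^\top\operatorname{im}\Pi_j.$$
This space has dimension $jd$, and $Y_j(s)\subset Y_l(s)$ for $j\leqslant l$. The projection of $\bar c$ onto $Y_j(s)$ has squared norm $|\Pi_jc(s)|^2=s_j$.

For $|l-j|\geqslant w$, the matrix $A_l$ commutes with $\Pi_j$. By convexity of $\Omega(h_-,h_+)$, the space $Y_j(s)$ therefore depends only on the nodes $s_{j-w+1},\dots,s_{j+w-1}$. We call these nodes the *cluster* of $j$.

Choose $\eta>h_-$ with $8wd\,\eta<h_+$. Write $Y_j(\sigma)$ for the space obtained when the cluster of $j$ has spacing $\eta$ and center $s_j=\sigma$. Fix $j=\lfloor N/2\rfloor$ and $l=j+4w-2$, so that $2w$ elements separate the clusters of $j$ and $l$. For $0\leqslant r\leqslant4wd-1$, put
$$\sigma_r=j+4w\eta r,\qquad\sigma_r'=\sigma_r+(4w-2)\eta.$$
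For $r\leqslant r'$, we have
$$(4w-2)\eta\leqslant\sigma_{r'}'-\sigma_r<16w^2d\,\eta<2wh_+.$$

Center the two clusters at $\sigma_r$ and $\sigma'_{r'}$, and divide each of the three remaining stretches uniformly. The elements between the clusters then have lengths in $[\eta,h_+)$. The lengths of the outer elements tend to $1$ as $N\to\infty$. For large $N$, all these meshes therefore belong to $\Omega(h_-,h_+)$, and
$$Y_j(\sigma_r)\subset Y_l(\sigma_{r'}')\qquad\text{whenever }r\leqslant r'.$$

The nested spaces $R_r=Y_j(\sigma_0)+\dots+Y_j(\sigma_r)$ thus satisfy $Y_j(\sigma_r)\subset R_r\subset Y_l(\sigma_r')$. The squared norm of the projection of $\bar c$ onto $R_r$ lies in $[\sigma_r,\sigma_r']$. These intervals are disjoint, so the spaces $R_r$ increase strictly. Hence
$$jd+4wd-1\leqslant\dim R_{4wd-1}\leqslant ld=jd+4wd-2d,$$
which is impossible for $d\geqslant1$. ∎
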